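# Mean-Field Dynamics of Online ICA with a Growing Number of Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Online independent component analysis (ICA) learns $p$ directions in $\mathbb R^n$ by alternating stochastic gradient steps with Gram–Schmidt orthogonalization. Genç, Demir and Doğan derived a mean-field equation for this algorithm with $p$ fixed. We determine how many components such a description can accommodate. After correcting one covariance in the equation, we prove a non-asymptotic coupling between the algorithm and $n$ independent diffusions. For centered nonlinearities, including $\pm x^3$ and $\tanh$ with symmetric sources, the error vanishes for every $p=o(n)$ at a constant learning rate. This holds for arbitrary initial overlaps without regularization, and for a class of regularized problems. Without regularization, the overlap matrix follows its ODE with squared Frobenius error $O(p^2/n)$, and this order is attained. The range $p=o(n)$ is sharp. When $p$ is proportional to $n$, the initial velocity of an estimate depends explicitly on its position in the orthogonalization order, and the ODE fails even for the diagonal overlaps.

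## 1 Introduction

ICA recovers independent sources from their linear mixtures by exploiting non-Gaussianity [4, 5]. Its online version updates several directions with each sample and then orthogonalizes them. For one direction, Wang and Lu [2] obtained a PDE for the high-dimensional dynamics. Genç, Demir and Doğan [1] extended this description to several directions and used it to study competition between estimates. Their main theorem asserts weak convergence of the empirical measure of the coordinates, with $p$ fixed and without a rate.

This raises the question: *how many components can be learned simultaneously before the mean-field description breaks down?* There are three obstacles to letting $p$ grow. First, a Taylor expansion of Gram–Schmidt leaves a remainder of Frobenius norm of order $(p/n)^2$ per step. Over $n$ steps, this bound reaches the norm $\sqrt p$ of the normalized iterate when $p=n^{2/3}$. Second, the drift involves triangular truncation, which is not bounded in operator norm uniformly in $p$. Third, the noise in one step has rank one, while the noise in the limit generally has rank $p$.

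We address these with an exact formula for the update, a one-sided stability estimate, and a Gaussian coupling that carries a small buffer from step to step. Our results are the following.

1. **A quantitative mean-field theorem.** We couple the algorithm to independent diffusions, with explicit dependence on $p$ (Theorem 4.1). It applies to $p=o(\log^2 n)$ for general nonlinearities and regularizers, and to every $p=o(n)$ under the conditions of Proposition 4.2. For fixed $p$ it yields a corrected form of [1, Theorem 4.1].
2. **The optimal overlap rate.** Without regularization, the squared error of the ODE is $O(p^2/n)$ (Theorem 4.4), with a matching lower bound (Theorem 5.2).
3. **A sharp validity boundary.** The ODE fails at arbitrarily small positive ratios $p/n$, for every admissible odd nonlinearity that is not linear (Theorem 5.1).

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Scalar functions act entrywise. Conditional expectation given the past at step $k$ is $\mathbb E_k$, and $\langle\varphi,\mu\rangle=\int\varphi\,d\mu$. As in [1], $\mathcal T(H)=\operatorname{tril}(H+H^\top)-\operatorname{diag}(H)$.

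## 2 Related work

**Independent component analysis.** The closest works are [1], for fixed $p$, and [2], for $p=1$. Both rest on the exchangeability method of [3]. Basalyga and Rattray [6] study a multi-component Hebbian rule near its metastable states. Recovery of a single direction is analyzed in [7, 8]. We know of no earlier trajectory limit for orthogonalized online ICA with growing $p$.

**High-dimensional dynamics of SGD.** Wang, Eldar and Lu [9] prove an $O(n^{-1/2})$ rate for subspace tracking at fixed rank. The general limit theorems [10–12] concern a fixed number of summary statistics or indices. Veiga et al. [13] allow growing width in unconstrained two-layer networks, assuming a Lipschitz bound on the limiting vector field. SGD with orthogonality constraints is studied for tensor PCA in [14], and for quadratic networks of growing width in [15]. Gradient flow for quadratic networks of extensive width is treated in [16]. These results do not cover the coordinate dynamics considered here.

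Several ideas in our proof have precedents. Coupling to independent nonlinear diffusions is classical [17], as are rank-one updates of matrix factorizations [18]. Comparing Gram matrices through their square roots appears in [13]. Our Gaussian buffer is related to Zhai's proof of a Wasserstein central limit theorem [19], in which summands are replaced one at a time in the presence of a larger Gaussian.

## 3 Problem setting

### 3.1 Data model

We use the model of [1]. Let $U\in\mathbb R^{n\times p}$ satisfy $U^\top U=nI$. The samples are
$$
y_k=n^{-1/2}Uc_k+a_k,\qquad a_k\sim\mathcal N(0,I-n^{-1}UU^\top). \tag{1}
$$
They are i.i.d., and $c_k$ is independent of $a_k$. The entries of $c_k\in\mathbb R^p$ are independent, with mean zero and variance one. Their moments of each order are bounded uniformly in the component index and in $n$.

### 3.2 Online ICA via projected SGD

Starting from $X_0\in\mathbb R^{p\times n}$ with $X_0X_0^\top=nI$, the algorithm is
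$$
X_{k+1}=\sqrt n\,\mathrm{GS}\Big(X_k+\frac{\tau}{\sqrt n}f\Big(\frac{X_ky_k}{\sqrt n}\Big)y_k^\top-\frac\tau n\phi(X_k)\Big). \tag{2}
$$
Here $\mathrm{GS}$ orthonormalizes the rows in order. We assume that $f\in C^1$, that $f$ and $f'$ have polynomial growth, and that $\phi$ is Lipschitz. The initial data $(X_0,U)$ may be random, in which case (1) holds conditionally on them.

Fix $\tau>0$ and a horizon $T$. The letter $K$ denotes constants that depend only on $\tau,T,f,\phi$ and the source moment bounds. **They do not depend on $p$ or $n$.** Throughout, $p\le n/4$ and $n$ exceeds a constant of this kind.

## 4 Main results

Let $x_k^\alpha,u^\alpha\in\mathbb R^p$ be the $\alpha$-th columns of $X_k$ and $U^\top$, and put
$$
\mu_k^n=\frac1n\sum_{\alpha=1}^n\delta_{(x_k^\alpha,u^\alpha)}.
$$
Call a law $\mu$ on $\mathbb R^{2p}$ *normalized* if $\langle xx^\top,\mu\rangle=\langle uu^\top,\mu\rangle=I$. Every $\mu_k^n$ is normalized. For such a law, define
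$$
Q=\langle xu^\top,\mu\rangle,\qquad R=\langle x\phi(x)^\top,\mu\rangle,\qquad S=(I-QQ^\top)^{1/2},\qquad \upsilon=Qc+Se, \tag{3}
$$
where $c$ is a source vector and $e\sim\mathcal N(0,I_p)$ is independent of $c$. Set
$$
\begin{gathered}
C=\mathbb E f(\upsilon)f(\upsilon)^\top,\qquad D=\operatorname{diag}(\mathbb E f'(\upsilon)),\qquad \Psi^\top=\mathbb E f(\upsilon)c^\top-DQ,\qquad M=Q\Psi,\\
A=-\mathcal T\big(\tfrac{\tau^2}2C+\tau M-\tau R\big),\qquad \omega(x,u)=Ax+\tau\Psi^\top u-\tau\phi(x).
\end{gathered}\tag{4}
$$
A subscript $t$ means evaluation at $\mu_t$. We write $Q_k^n,R_k^n$ for the values at $\mu_k^n$.

The mean-field dynamics are
$$
dx_t=\omega_t(x_t,u)\,dt+\tau C_t^{1/2}dB_t,\qquad \mu_t=\operatorname{Law}(x_t,u). \tag{5}
$$
Each normalized $\mu_0$ gives a unique normalized solution (Lemma B.2). By Itô's formula, for $\varphi\in C_b^2$,
$$
\langle\varphi,\mu_t\rangle=\langle\varphi,\mu_0\rangle+\int_0^t\Big\langle\nabla_x\varphi^\top\omega_s+\frac{\tau^2}2\operatorname{Tr}(C_s\nabla_x^2\varphi),\mu_s\Big\rangle ds. \tag{6}
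$$

Our estimates depend on one property of this deterministic system. We call $\kappa\ge1$ a *coherence bound* if
$$
\sup_{\|Q\|_{\rm op}\le1}\|C(Q)\|_{\rm op}\le\kappa^2,\qquad \sup_{t\le T}\|\langle\phi(x)\phi(x)^\top,\mu_t\rangle\|_{\rm op}\le\kappa^2. \tag{7}
$$

To specify $\mu_0$, include in the initial data independent *reference particles* $(\bar x_0^\alpha,\bar u^\alpha)$, $\alpha\le n$, whose average law $\mu_0$ is normalized. Put
$$
\delta_0=\frac1{np}\sum_\alpha\mathbb E\big(\|x_0^\alpha-\bar x_0^\alpha\|^2+\|u^\alpha-\bar u^\alpha\|^2\big),\qquad \nu=\frac1{p^2}\big\langle(\|x\|^2+\|u\|^2)^2,\mu_0\big\rangle .
$$
The quantity $\nu$ is bounded whenever the coordinates have bounded fourth moments. Two choices are of interest.

- **Deterministic data.** Take the columns of $(X_0,U^\top)$ themselves. Then $\mu_0=\mu_0^n$ and $\delta_0=0$.
- **Sampled data.** Draw the particles i.i.d. from $\mu_0$, and obtain $X_0,U^\top$ by polar orthonormalization. Then $\delta_0\le\nu p/n$ (Appendix C).

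**Theorem 4.1.** *Let $\kappa$ be a coherence bound. On an extension of the probability space, there are independent Brownian motions $B^1,\dots,B^n$, independent of the initial data, such that the independent processes*
$$
d\bar x_t^\alpha=\omega_t(\bar x_t^\alpha,\bar u^\alpha)\,dt+\tau C_t^{1/2}dB_t^\alpha
$$
*satisfy*
$$
\mathbb E\max_{k\le nT}\frac1{np}\sum_{\alpha=1}^n\|x_k^\alpha-\bar x_{k/n}^\alpha\|^2\le\mathcal R:=e^{K\kappa}\Big(\delta_0+\sqrt{\frac{\nu p}n}\Big). \tag{8}
$$
*Moreover,*
$$
\max_{k\le nT}\frac1p\,\mathbb E\big(\|Q_k^n-Q_{k/n}\|^2+\|R_k^n-R_{k/n}\|^2\big)\le\mathcal R. \tag{9}
$$
*If $I_1,I_2,\dots$ are disjoint sets of components and each $\varphi_j$ is a 1-Lipschitz function of $(x_{I_j},u_{I_j})$ bounded by 1, then*
$$
\mathbb E\max_{k\le nT}\frac1p\sum_j\langle\varphi_j,\mu_k^n-\mu_{k/n}\rangle^2\le\mathcal R. \tag{10}
$$

*Proof.* Appendix A computes one step of (2). Appendix B compares the algorithm with a recursion whose coefficients are deterministic, and then replaces the rank-one noise of that recursion by Brownian increments. ∎

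Call $f$ *centered* if $f\in C^2$, $f''$ has polynomial growth, and $\mathbb Ef(\upsilon)=0$ for every $Q$.

**Proposition 4.2.**

1. *One may always take $\kappa=K\sqrt p$.*
2. *If $f$ is centered and $\phi=0$, one may take $\kappa=K$ for every $\mu_0$.*
3. *Suppose that $f$ is centered and $\phi$ is odd. Suppose also that the components split into groups $I$ of size at most $b$ such that, under $\mu_0$, the vectors $(x_I,u_I)$ are independent and symmetric about zero. Then one may take $\kappa=K\sqrt b$.*

**Corollary 4.3.** *For deterministic or sampled data with bounded $\nu$, the error $\mathcal R$ tends to zero if $p=o(\log^2n)$. In cases 2 and 3, with $b$ bounded, it is $O(\sqrt{p/n})$ and tends to zero for every $p=o(n)$.*

*If $p$ is fixed and $\mu_0^n\to\mu_0$ weakly in probability, with $\mu_0$ deterministic and expected fourth moments bounded, then $\mu^n_{\lfloor nt\rfloor}\to\mu_t$ weakly, uniformly on $[0,T]$, in probability.*

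Without regularization, the overlaps obey the closed equation
$$
\dot Q_t=-\frac{\tau^2}2\mathcal T(C_t)Q_t-\tau\mathcal T(M_t)Q_t+\tau\Psi_t^\top. \tag{11}
$$
Here we obtain a faster rate, with no moment condition on the coordinates of $X_0$ or $U$.

**Theorem 4.4.** *Let $\phi=0$, let the initial data be deterministic, and suppose that $Q_0=Q_0^n$ satisfies $\|Q_0\|_{\rm op}\le q<1$. Then*
$$
\mathbb E\max_{k\le nT}\|Q_k^n-Q_{k/n}\|^2\le K'\,\frac{p^2}n,
$$
*where $K'$ may also depend on $\kappa$ and $q$. For centered $f$, it is independent of $p$ and $n$.*

Thus, for centered $f$, all but a vanishing fraction of the rows follow (11) at any given time when $p=o(n)$. The whole matrix does so when $p=o(\sqrt n)$. Any pattern of competition between the estimates is allowed.

**Example 4.5.** For symmetric sources, $\pm x^3$ and $\pm\tanh x$ are centered. This includes the Rademacher–uniform family of [1, Example 4.4]. For arbitrary sources, including skewed ones, $\pm(x^2-1)$ is centered.

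**Remark 4.6 (the corrected covariance).** In [1, Theorem 4.1], the Gaussian part of $\upsilon$ has covariance $\operatorname{diag}(I-QQ^\top)$. The full matrix in (3) is necessary. Take $p=2$, $f(x)=x$ and $\phi=0$, and let $q_1,q_2$ be the rows of $Q$. Then $\Psi=0$ and $C=I$, so the true limit is $\dot q_2=-\frac{\tau^2}2q_2$. The diagonal covariance gives instead $C_{12}=q_1\cdot q_2$ and
$$
\dot q_2=-\tfrac{\tau^2}2q_2-\tau^2(q_1\cdot q_2)q_1 .
$$
In general, only the off-diagonal entries of $C$ are affected, and they enter at order $\tau^2$. The equations behind the decoupled learnability boundary and the first-row competition boundary of [1] are unchanged.

## 5 Sharpness analysis

In this section $\phi=0$, the sources are i.i.d. and symmetric, and $f$ is odd, centered and not linear. The initial data are deterministic, with $Q_0^n=qI$ for a fixed $q\in(0,1)$. Constants may also depend on $q$ and the source law. Equation (11) then gives $Q_t=q_tI$, so it predicts that all estimates move at the same speed.

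### 5.1 Validity boundary

Let $\upsilon=qc+\sqrt{1-q^2}\,e$ be scalar, and write
$$
\mathsf C=\mathbb Ef(\upsilon)^2,\qquad\mathsf m=\mathbb E\upsilon f(\upsilon),\qquad\mathsf b=\mathbb Ecf(\upsilon).
$$
Define
$$
\mathsf v(s)=\frac{\tau(1+\tau s\mathsf m)(\mathsf b-q\mathsf m)-\frac{\tau^2}2q\mathsf C}{(1+\tau s\mathsf m)^2+\tau^2s(1-s)\mathsf C}. \tag{12}
$$
The initial velocity predicted by (11) is $\mathsf v(0)$.

**Theorem 5.1.** *For $0\le t\le1$,*
$$
\frac1p\sum_{i=1}^p\Big|\mathbb E(Q^n_{\lfloor nt\rfloor})_{ii}-q-t\,\mathsf v(i/n)\Big|\le K(t^{3/2}+n^{-1/2}). \tag{13}
$$
*If $p/n\to\varepsilon_*\in(0,1/4]$ and $\mathsf v(0)\ne0$, then for every sufficiently small fixed $t>0$,*
$$
\liminf_{n\to\infty}\frac1p\sum_{i=1}^p\big|\mathbb E(Q^n_{\lfloor nt\rfloor})_{ii}-q_t\big|>0. \tag{14}
$$

In particular, the left side of (9) does not vanish at any such ratio. The failure is a bias in statistics of single components.

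For example, take $f(x)=-x^3$ and $\mathbb Ec^4<3$, and set $a=(3-\mathbb Ec^4)q^2(1-q^2)$. Then $\mathsf b-q\mathsf m=qa$, and
$$
\mathsf v(s)>0\quad\Longleftrightarrow\quad\tau<\frac{2a}{\mathbb E\upsilon^6+2as\,\mathbb E\upsilon^4}.
$$
Later estimates need a smaller learning rate for their overlap to increase initially, although all sources have the same law.

### 5.2 Optimality of the overlap rate

**Theorem 5.2.** *If $2\le p=o(n)$, then for every sufficiently small fixed $t>0$,*
$$
\liminf_{n\to\infty}\frac n{p^2}\,\mathbb E\|Q^n_{\lfloor nt\rfloor}-Q_t\|^2>0.
$$

Both theorems are proved in Appendix D.

## 6 Conclusion

For centered nonlinearities without regularization, the corrected mean-field equations describe online ICA throughout $p=o(n)$, and this range cannot be enlarged. The approximation extends to regularized problems with bounded coherence.

Several questions remain. Our bounds concern a fixed horizon and, over the full range of $p$, average over components. Without structural conditions we reach only $p=o(\log^2n)$. We do not claim that the exponent in (8) is optimal. For proportional $p$, we have identified the initial velocity but not the whole limiting trajectory.

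---

## Additional notation and tools for the Appendix

Put
$$
\eta=\tau/n,\quad\varepsilon=p/n,\quad W_k=X_k/\sqrt n,\quad V=U^\top/\sqrt n,\quad\Phi(W)=\phi(\sqrt nW)/\sqrt n.
$$
The rows $w_i$ of $W$ are orthonormal, as are the rows $v_i$ of $V$. One step of (2) is
$$
W^+=\mathrm{GS}\big(W+\eta f(Wy)y^\top-\eta\Phi(W)\big).
$$

We write $\|\cdot\|_{L^m}$ for moment norms. Only finitely many values of $m$ are needed. In an orthonormal basis extending the $v_i$, the coordinates of $y$ are independent. Rosenthal's inequality and the growth of $f'$ therefore give, for unit vectors $w,w'$,
$$
\|w\cdot y\|_{L^m}+\|f(w\cdot y)\|_{L^m}\le K,\qquad\|f(w\cdot y)-f(w'\cdot y)\|_{L^m}\le K\|w-w'\|. \tag{15}
$$
The same bounds hold with $(c,e)$ in place of $y$.

The map $\mathcal T$ fixes diagonal matrices and satisfies
$$
\mathcal T(H)=\mathcal T(H^\top),\qquad\mathcal T(H)+\mathcal T(H)^\top=H+H^\top,\qquad\|\mathcal T(H)\|\le\sqrt2\|H\|. \tag{16}
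$$

For random vectors $\zeta,\zeta'$ and positive semidefinite $d\times d$ matrices $P,P'$, we use
$$
\|\mathbb E\zeta\zeta'^\top\|^2\le\|\mathbb E\zeta'\zeta'^\top\|_{\rm op}\,\mathbb E\|\zeta\|^2, \tag{17}
$$
$$
\|(\mathbb E\zeta\zeta^\top)^{1/2}-(\mathbb E\zeta'\zeta'^\top)^{1/2}\|^2\le2\,\mathbb E\|\zeta-\zeta'\|^2, \tag{18}
$$
$$
\|P^{1/2}-P'^{1/2}\|^2\le\operatorname{Tr}|P-P'|\le\sqrt d\,\|P-P'\|, \tag{19}
$$
$$
\|P^{1/2}-P'^{1/2}\|\le\lambda^{-1}\|P-P'\|\quad\text{if }P'\succeq\lambda^2I. \tag{20}
$$
Inequality (17) follows from Cauchy–Schwarz, row by row. Inequality (18) is the Araki–Yamagami bound $\|(GG^*)^{1/2}-(G'G'^*)^{1/2}\|\le\sqrt2\|G-G'\|$ for Hilbert–Schmidt operators [20, Theorem 1], applied to $Gh=\mathbb E[\zeta h]$. Inequality (19) is due to Powers and Størmer [21, Lemma 4.1]. Finally, (20) follows from the identity $P^{1/2}Y+YP'^{1/2}=P-P'$ for $Y=P^{1/2}-P'^{1/2}$.

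## A Explicit derivations of drift and diffusion

### A.1 The exact update

**Lemma A.1.** *Let $W$ have orthonormal rows, let $y$ lie outside their span, let $g\in\mathbb R^p$, and put $z=Wy$. Define*
$$
r_i=y-\sum_{j<i}z_jw_j,\quad b_i=\sum_{j<i}g_jw_j,\quad\theta_i=1+\eta\sum_{j<i}g_jz_j,\quad\Delta_i=\theta_i^2+\eta^2\|r_i\|^2\|b_i\|^2,
$$
$$
\gamma_i=\frac{\theta_ig_i-\eta\|b_i\|^2z_i}{\Delta_i},\qquad\beta_i=\frac{\theta_iz_i+\eta\|r_i\|^2g_i}{\Delta_i}.
$$
*Then $\Delta_i\ge\|r_i\|^2/\|y\|^2$. Row $i$ of $\mathrm{GS}(W+\eta gy^\top)$ is $h_i/\|h_i\|$, where*
$$
h_i=w_i+\eta\gamma_ir_i-\eta\beta_ib_i,\qquad\|h_i\|^2=1+\eta(\gamma_iz_i+\beta_ig_i).
$$

*Proof.* We have $1=\theta_i-\eta b_i\cdot(y-r_i)$ and $\|y\|^2=\|r_i\|^2+\|y-r_i\|^2$. Cauchy–Schwarz gives $1\le\sqrt{\Delta_i}\,\|y\|/\|r_i\|$.

The coefficients solve
$$
\theta_i\beta_i-\eta\|r_i\|^2\gamma_i=z_i,\qquad\theta_i\gamma_i+\eta\|b_i\|^2\beta_i=g_i.
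$$
Let $\tilde w_j=w_j+\eta g_jy$. The first equation says that $h_i\cdot y=\beta_i$. For $j<i$ we also have $h_i\cdot w_j=-\eta\beta_ig_j$, so $h_i\perp\tilde w_j$. The second equation gives
$$
\tilde w_i-h_i=\eta\sum_{j<i}(\gamma_iz_j+\beta_ig_j)\tilde w_j.
$$
Hence $h_i$ is the Gram–Schmidt residual, and $\|h_i\|^2=h_i\cdot\tilde w_i$ has the stated value.

The residual is nonzero. If $\gamma_i\ne0$, it has a component outside the row span of $W$. If $\gamma_i=0$, then $h_i\cdot w_i=1$. ∎

### A.2 Moments of one step

**Lemma A.2.** *Fix $W$ and $V$. Let $\Omega=AW+\tau\Psi^\top V-\tau\Phi(W)$, with coefficients evaluated at their empirical measure. Then*
$$
\|n(\mathbb EW^+-W)-\Omega\|\le K\kappa\sqrt{p\varepsilon},\qquad n\,\mathbb E\|W^+-W-\eta f(Wy)y^\top\|^2\le Kp\varepsilon. \tag{21}
$$

*Proof.* **Step 1: a general rank-one update.** Let $g$ be any function of $y$ with $\|g_i\|_{L^m}\le K$ and $\|\mathbb Egg^\top\|_{\rm op}\le K\kappa^2$, and consider $W^+=\mathrm{GS}(W+\eta gy^\top)$.

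The projection of $y$ onto the orthogonal complement of the rows of $W$ and $V$ is standard Gaussian in dimension at least $n/2$. Its norm is at most $\|r_i\|$. Lemma A.1 and the inverse moments of the chi-squared law give $\|1/\Delta_i\|_{L^m}\le K$. Also,
$$
\|\theta_i-1\|_{L^m}+\big\|\eta\|b_i\|^2\big\|_{L^m}+\big\|\eta\|r_i\|^2-\tau\big\|_{L^m}\le K(\varepsilon+n^{-1/2}).
$$
Consequently,
$$
\|\gamma_i-g_i\|_{L^m}+\|\beta_i-z_i-\tau g_i\|_{L^m}\le K\sqrt\varepsilon. \tag{22}
$$

For $\lambda\ge-1$ we have $|1-(1-\lambda/2)\sqrt{1+\lambda}|\le K\lambda^2$. Apply this to $\lambda=\|h_i\|^2-1$, which is $O(n^{-1})$ in $L^m$. Since $h_i-w_i$ is $O(n^{-1/2})$ in $L^m$,
$$
w_i^+-w_i=\eta\big[\gamma_ir_i-\beta_ib_i-\tfrac12(\gamma_iz_i+\beta_ig_i)w_i\big]+O_{L^2}(n^{-3/2}). \tag{23}
$$

Although $r_i$ and $b_i$ are long vectors, they satisfy $\mathbb Er_ir_i^\top\preceq I$ and $\mathbb Eb_ib_i^\top\preceq K\kappa^2I$. By (17) and (22), replacing $(\gamma_i,\beta_i)$ with $(g_i,z_i+\tau g_i)$ changes the *mean* of the bracket by at most $K\kappa\sqrt\varepsilon$. After this replacement, the bracket is
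$$
g_iy-\sum_{j<i}(g_iz_j+z_ig_j+\tau g_ig_j)w_j-\big(g_iz_i+\tfrac\tau2g_i^2\big)w_i.
$$
With $G=\mathbb Egy^\top$ and $C=\mathbb Egg^\top$, we obtain, in Frobenius norm,
$$
\mathbb EW^+-W=\eta\big[G-\mathcal T(GW^\top+\tfrac\tau2C)W\big]+O(\kappa\sqrt{p\varepsilon}/n). \tag{24}
$$

The vectors $y-r_i$ and $b_i$ have $L^m$ norm at most $K\sqrt p$. Thus (22) and (23) also give $\|w_i^+-w_i-\eta g_iy\|_{L^2}\le K\sqrt p/n$, and hence
$$
n\,\mathbb E\|W^+-W-\eta gy^\top\|^2\le Kp\varepsilon. \tag{25}
$$

**Step 2: identification of the drift.** Take $g=f(Wy)$. The vector $Wy=Qc+Wa$ has the law of $\upsilon$, because $Wa$ has covariance $I-QQ^\top$. Gaussian integration by parts gives
$$
G=\mathbb E[gc^\top]V+DW(I-V^\top V)=\Psi^\top V+DW.
$$
Thus $GW^\top=M^\top+D$, and the bracket in (24) equals $\Psi^\top V-\mathcal T(M+\frac\tau2C)W$. This proves the lemma when $\phi=0$.

**Step 3: regularization.** Write $\Phi=\Phi(W)$. Then $R=W\Phi^\top$ and $\|R\|\le\|\Phi\|\le K\sqrt p$. The Gram matrix of $W-\eta\Phi$ is $I+H$, where
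$$
H=-\eta(R+R^\top)+\eta^2\Phi\Phi^\top,\qquad\|H\|\le K\eta\sqrt p\le\tfrac1{10}.
$$
By (16), the map $Y\mapsto\frac12\mathcal T(H-YY^\top)$ is a contraction of the set of lower triangular matrices with $\|Y\|\le\|H\|$. Its fixed point gives the Cholesky factor $I+Y$ of $I+H$.

Put $N=(I+Y)^{-1}$ and $W^\circ=N(W-\eta\Phi)$. The rows of $W^\circ$ are orthonormal, and
$$
N=I+\eta\mathcal T(R)+O(\eta^2p),\qquad W^\circ=W+\eta(\mathcal T(R)W-\Phi)+O(\eta^2p).
$$
Gram–Schmidt is unchanged by left multiplication with $N$. Hence $W^+=\mathrm{GS}(W^\circ+\eta Ngy^\top)$. Step 1 applies to $(W^\circ,Ng)$, since $\|Ng-g\|_{L^m}\le K\varepsilon$.

We have $\|N-I\|+\|W^\circ-W\|\le K\eta\sqrt p$ and $\|G\|+\|C\|\le K\kappa\sqrt p$. Replacing $(W^\circ,NG,NCN^\top)$ with $(W,G,C)$ therefore changes the bracket in (24) by at most $K\kappa\varepsilon\le K\kappa\sqrt{p\varepsilon}$. This proves the first bound in (21). The second follows from (25), because
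$$
n\|W^\circ-W\|^2+n\eta^2\,\mathbb E\|(Ng-g)y^\top\|^2\le K\varepsilon.\qquad∎
$$

## B Formal proof of Theorem 4.1

### B.1 Stability of the coefficients

For a law $\mu$ with finite second moments, let $\Gamma(\mu)$ be the second-moment matrix of $(x,u,\phi(x))$. Define the pseudometric
$$
\mathsf d(\mu,\mu')=\|\Gamma(\mu)^{1/2}-\Gamma(\mu')^{1/2}\|.
$$
With $\mathcal W_2$ the Wasserstein distance, (18) and (19) give
$$
\mathsf d(\mu,\mu')\le K\mathcal W_2(\mu,\mu'),\qquad\mathsf d(\mu,\mu')^2\le\sqrt{3p}\,\|\Gamma(\mu)-\Gamma(\mu')\|. \tag{26}
$$

**Lemma B.1.** *Assume the first bound in (7). Let $\mu,\mu'$ be normalized, with $\|\langle\phi\phi^\top,\mu'\rangle\|_{\rm op}\le\kappa^2$. Use primes for quantities evaluated at $\mu'$, and put $\varrho=\|Q-Q'\|+\|S-S'\|$. Then*
$$
\varrho\le K\mathsf d(\mu,\mu'),\qquad\|R-R'\|\le K\kappa\,\mathsf d(\mu,\mu'). \tag{27}
$$
*If $\upsilon,\upsilon'$ are built from the same $(c,e)$, then*
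$$
\|f(\upsilon)-f(\upsilon')\|_{L^2}+\|C^{1/2}-C'^{1/2}\|\le K\varrho,\qquad\|\omega-\omega'\|_{L^2(\mu)}\le K(\kappa\varrho+\|R-R'\|). \tag{28}
$$
*Moreover,*
$$
A'+A'^\top\preceq K\kappa I,\qquad\|\Psi'\|_{\rm op}\le K\kappa,\qquad\operatorname{Tr}C'\le Kp,\qquad\|A'\|+\|C'\|\le K\kappa\sqrt p. \tag{29}
$$

*Proof.* Let $F=\mathbb Ef(\upsilon)c^\top$. Cauchy–Schwarz gives $\|F'\|_{\rm op}\le\kappa$ and $\|R'\|_{\rm op}\le\kappa$. The moment bounds give $\|D'\|_{\rm op}\le K$ and $\operatorname{Tr}C'\le Kp$. Now (29) follows from (16), $C'\succeq0$ and $\|C'\|^2\le\kappa^2\operatorname{Tr}C'$.

Split $\Gamma(\mu)^{1/2}$ into three blocks of $p$ rows, $G_1,G_2,G_3$. Then
$$
Q=G_1G_2^\top,\qquad R=G_1G_3^\top,\qquad S^2=(G_1-QG_2)(G_1-QG_2)^\top.
$$
The matrices $G_1,G_2,G_1',G_2'$ have operator norm one, and $\|G_3'\|_{\rm op}\le\kappa$. This gives the bound on $Q-Q'$, and the Araki–Yamagami inequality gives the bound on $S-S'$. The identity
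$$
R-R'=G_1(G_3-G_3')^\top+(G_1-G_1')G_3'^\top
$$
completes (27).

Apply (15) to each row of $[Q,S]$ and $[Q',S']$, and sum the squares. Together with (18), this proves the first part of (28). By (17) and the identity $\mathbb Ef(\upsilon)e^\top=DS$,
$$
\|C-C'\|\le K\kappa\varrho,\qquad\|F-F'\|+\|DS-D'S'\|\le K\varrho.
$$
With $\tilde D=D-D'$, it follows that $\|\tilde DS\|\le K\varrho$.

We do not need a bound on $\tilde D$ itself. Indeed,
$$
(\Psi-\Psi')^\top=-\tilde DQ+E_1,\qquad(M-M')^\top=-\tilde D+\tilde DS^2+E_2,
$$
where $E_1=F-F'-D'(Q-Q')$ and $E_2=E_1Q^\top+\Psi'^\top(Q-Q')^\top$. Both have norm at most $K\kappa\varrho$. Therefore
$$
(\Psi-\Psi')^\top u-\mathcal T(M-M')x=\tilde D(x-Qu)+E_1u-\mathcal T(\tilde DS^2+E_2)x.
$$
Under $\mu$, the vectors $x$, $u$ and $x-Qu$ have second-moment matrices $I$, $I$ and $S^2$. The right side thus has $L^2(\mu)$ norm at most $K\kappa\varrho$. The terms of $\omega-\omega'$ involving $C$ and $R$ are bounded by (16). ∎

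### B.2 The limiting process

**Lemma B.2.** *For every normalized $\mu_0$, equation (5) has a unique normalized solution. Two solutions satisfy*
$$
\sup_{t\le T}\mathcal W_2(\mu_t,\mu_t')\le e^{K\sqrt p}\,\mathcal W_2(\mu_0,\mu_0').
$$

*Proof.* Extend $C$ and $\Psi$ continuously to all $Q$ by first projecting onto $\{\|Q\|_{\rm op}\le1\}$. Keep the definition $M=Q\Psi$, with $Q$ unprojected. The pairs $(Q,R)$ of all normalized laws lie in a ball about zero. Let $\mathcal B$ be the closed ball of twice that radius.

Given a continuous path in $\mathcal B$, solve the SDE in (5) with coefficients evaluated along this path. Map the path to the projection onto $\mathcal B$ of
$$
t\mapsto(\mathbb Ex_tu^\top,\ \mathbb Ex_t\phi(x_t)^\top).
$$
The coefficient matrices are bounded and uniformly continuous on $\mathcal B$, and the drift is Lipschitz in $x$. Standard $L^2$ estimates show that this map is continuous and that its image is uniformly $\frac12$-Hölder. Schauder's theorem gives a fixed point.

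For this fixed point, let $\Sigma_t=\mathbb Ex_tx_t^\top$. Until the moment path reaches $\partial\mathcal B$, Itô's formula and (16) give
$$
\dot\Sigma_t=A_t(\Sigma_t-I)+(\Sigma_t-I)A_t^\top.
$$
Hence $\Sigma_t=I$. The boundary is never reached and both projections are inactive, which proves existence.

Trace bounds show that Lemma B.1 applies to all normalized laws with $\kappa=K\sqrt p$. Drive two solutions by the same Brownian motion. By (26)–(29),
$$
\frac d{dt}\mathbb E\|x_t-x_t'\|^2\le K\kappa\,\mathbb E\big(\|x_t-x_t'\|^2+\|u-u'\|^2\big).
$$
Gronwall's inequality proves stability and uniqueness. ∎

We need two further estimates. By (29), $x\cdot\omega_t(x,u)\le K\kappa(\|x\|^2+\|u\|^2+p)$. Itô's formula and the Burkholder–Davis–Gundy inequality give
$$
\mathbb E\sup_{t\le T}\|x_t\|^4\le e^{K\kappa}\nu p^2. \tag{30}
$$
Also, $\mathbb E\|\omega_t(x_t,u)\|^2\le K\kappa^2p$. For $|t-s|\le1/n$ it follows that $\mathbb E\|x_t-x_s\|^2\le K\kappa^2\varepsilon$. Lemma B.1 and the Lipschitz constant $K\kappa\sqrt p$ of $\omega_s$ then give
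$$
\mathbb E\|\omega_t(x_t,u)-\omega_s(x_s,u)\|^2+\|C_t^{1/2}-C_s^{1/2}\|^2\le K\kappa^4p\varepsilon. \tag{31}
$$

If $\kappa\varepsilon>1$, Theorem 4.1 follows from (30) and normalization for any coupling, after increasing $K$. **From now on, assume $\kappa\varepsilon\le1$.**

Let $\bar W_t,\bar V$ have columns $\bar x_t^\alpha/\sqrt n$ and $\bar u^\alpha/\sqrt n$. Define
$$
\Omega_t(W)=A_tW+\tau\Psi_t^\top\bar V-\tau\Phi(W),\qquad\mathcal P_k(W)=W+\tfrac1n\Omega_{k/n}(W).
$$
Expanding the square and using (29) and $\kappa^2p/n^2\le\kappa/n$, we obtain
$$
\|\mathcal P_k(W)-\mathcal P_k(W')\|\le(1+K\kappa/n)\|W-W'\| \tag{32}
$$
for all $p\times n$ matrices $W,W'$.

### B.3 A comparison lemma

**Lemma B.3.** *Let $\Xi_{k+1}=\Xi_k^\sharp+\ell_k$ be an adapted square-integrable sequence. Suppose that $\Xi_k^\sharp$ and $\chi_k\ge0$ are known at step $k$, and that*
$$
\|\Xi_k^\sharp\|\le(1+K\kappa/n)\|\Xi_k\|,\qquad n\|\mathbb E_k\ell_k\|\le K\kappa(\|\Xi_k\|+\chi_k),
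$$
$$
n\,\mathbb E_k\|\ell_k-\mathbb E_k\ell_k\|^2\le K(\|\Xi_k\|^2+\chi_k^2).
$$
*Then $\mathbb E\max_{k\le nT}\|\Xi_k\|^2\le e^{K\kappa}\big(\mathbb E\|\Xi_0\|^2+\max_k\mathbb E\chi_k^2\big)$.*

*Proof.* Put $Y_k=\mathbb E_k\Xi_{k+1}$ and $m_k=\Xi_{k+1}-Y_k$. Since $\kappa\le n$,
$$
\|Y_k\|^2\le(1+K\kappa/n)\|\Xi_k\|^2+K\kappa\chi_k^2/n,\qquad\|\Xi_{k+1}\|^2=\|Y_k\|^2+\|m_k\|^2+2\langle Y_k,m_k\rangle.
$$
Taking expectations and iterating bounds both $\max_k\mathbb E\|\Xi_k\|^2$ and $\mathbb E\sum_k\|m_k\|^2$ by the claimed quantity. By Davis's inequality,
$$
\mathbb E\max_k\Big|\sum_{j<k}\langle Y_j,m_j\rangle\Big|\le K\big(\mathbb E\max_k\|Y_k\|^2\big)^{1/2}\Big(\mathbb E\sum_k\|m_k\|^2\Big)^{1/2}.
$$
Sum the recursion, take the maximum, and absorb the resulting multiple of $\mathbb E\max_k\|\Xi_k\|^2$ by Young's inequality. ∎

The choice $\chi_k^2=n^2\|\mathbb E_k\ell_k\|^2+n\mathbb E_k\|\ell_k-\mathbb E_k\ell_k\|^2$ always satisfies the last two hypotheses. We call it the *default choice*.

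### B.4 Construction of the coupling

**Independent rank-one noise.** At step $k$, let $S_k^n=(I-Q_k^nQ_k^{n\top})^{1/2}$. Choose a measurable polar decomposition
$$
W_k(I-V^\top V)=S_k^nO_k,\qquad O_kO_k^\top=I,\qquad O_kV^\top=0.
$$
This is possible because $n\ge2p$. Let $\Pi_k=V^\top V+O_k^\top O_k$. Draw a fresh $\xi_k'\sim\mathcal N(0,I_n)$ and set
$$
e_k=O_ky_k,\qquad\xi_k=(I-\Pi_k)y_k+\Pi_k\xi_k',\qquad\hat g_k=f(Q_{k/n}c_k+S_{k/n}e_k).
$$
Given the past, $c_k,e_k,\xi_k$ are independent, and the last two are standard Gaussian. Hence $\hat g_k$ and $\xi_k$ are independent of each other and of the past, and $\mathbb E\hat g_k\hat g_k^\top=C_{k/n}$. Also, $W_ky_k=Q_k^nc_k+S_k^ne_k$.

**Gaussian noise.** Put $\sigma^2=\sqrt{np}$. Start with a fresh $p\times n$ standard Gaussian matrix $H_0$, the buffer. Given $H_k$, define
$$
L_k=\sigma H_k+\hat g_k\xi_k^\top,\qquad J_k=(\sigma^2I+C_{k/n})^{1/2}(\sigma^2I+\hat g_k\hat g_k^\top)^{-1/2}.
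$$
Using fresh randomness, draw $(H_{k+1},Z_k)$ from the conditional law of two independent standard Gaussian matrices given
$$
\sigma H_{k+1}+C_{k/n}^{1/2}Z_k=J_kL_k. \tag{33}
$$

We claim that $H_k,Z_0,\dots,Z_{k-1}$ are independent standard Gaussian matrices, independent of the initial data. Suppose this holds at step $k$. Condition on the initial data, on $Z_0,\dots,Z_{k-1}$ and on $\hat g_k$. The columns of $J_kL_k$ are then i.i.d. $\mathcal N(0,\sigma^2I+C_{k/n})$. This law does not depend on the conditioning, and it is the law of the left side of (33) for independent Gaussian matrices. The claim follows at step $k+1$.

By inserting independent Brownian bridges, we obtain a $p\times n$ Brownian motion $\mathbf B$ with $\mathbf B_{(k+1)/n}-\mathbf B_{k/n}=Z_k/\sqrt n$. Its columns are the $B^\alpha$ of the theorem. The reference particles solve an SDE with deterministic coefficients, so they are independent and their average law at time $t$ is $\mu_t$.

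We interpolate between $W$ and $\bar W$ using
$$
\hat W_{k+1}=\mathcal P_k(\hat W_k)+\eta\hat g_k\xi_k^\top,\qquad\check W_{k+1}=\mathcal P_k(\check W_k)+\eta C_{k/n}^{1/2}Z_k,\qquad\hat W_0=\check W_0=\bar W_0.
$$

### B.5 Error estimates

**Step 1: $\bar W$ and $\check W$.** Use the filtration generated by the initial data and $\mathbf B$. Take $\Xi_k=\bar W_{k/n}-\check W_k$ and $\Xi_k^\sharp=\mathcal P_k(\bar W_{k/n})-\mathcal P_k(\check W_k)$. Then
$$
\ell_k=\int_{k/n}^{(k+1)/n}\big(\Omega_t(\bar W_t)-\Omega_{k/n}(\bar W_{k/n})\big)dt+\frac\tau{\sqrt n}\int_{k/n}^{(k+1)/n}(C_t^{1/2}-C_{k/n}^{1/2})\,d\mathbf B_t.
$$
By (31), the default choice satisfies $\mathbb E\chi_k^2\le K\kappa^4p\varepsilon$. Lemma B.3 and (32) give
$$
\mathbb E\max_k\|\bar W_{k/n}-\check W_k\|^2\le e^{K\kappa}p\varepsilon. \tag{34}
$$

**Step 2: $\check W$ and $\hat W$.** From here on, the past at step $k$ contains all variables constructed before $y_k$ is drawn, including $H_k$. Put
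$$
\Xi_k=\hat W_k-\check W_k-\eta\sigma H_k,\qquad\Xi_k^\sharp=\mathcal P_k(\hat W_k)-\mathcal P_k(\check W_k+\eta\sigma H_k).
$$
By (33),
$$
\ell_k=\tfrac1n\big[\Omega_{k/n}(\check W_k+\eta\sigma H_k)-\Omega_{k/n}(\check W_k)\big]+\eta(I-J_k)L_k.
$$
The bracket is known at step $k$. Its second moment is at most
$$
K\eta^2\sigma^2n(\|A_{k/n}\|^2+p)\le K\kappa^2p\sqrt\varepsilon.
$$

We drop the time indices for the last term. Given $\hat g$, the matrix $(\sigma^2I+\hat g\hat g^\top)^{-1/2}L$ is standard Gaussian. Hence, by (20),
$$
n\eta^2\,\mathbb E\|(I-J)L\|^2=\tau^2\,\mathbb E\big\|(\sigma^2I+\hat g\hat g^\top)^{1/2}-(\sigma^2I+C)^{1/2}\big\|^2\le\frac{Kp^2}{\sigma^2}=Kp\sqrt\varepsilon.
$$

Its conditional mean is $\mathbb E_k(I-J)L=\sigma(I-\mathbb EJ)H$. Write
$$
\psi(t)=(1+t)^{-1/2}=1-t/2+t\vartheta(t),\qquad0\le\vartheta(t)\le3t/8\quad(t\ge0).
$$
Let $P=\hat g\hat g^\top/\sigma^2$ and $\bar P=\mathbb EP$. The linear terms cancel in
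$$
I-\mathbb EJ=\psi(\bar P)^{-1}\big(\psi(\bar P)-\mathbb E\psi(P)\big)=\psi(\bar P)^{-1}\big(\bar P\vartheta(\bar P)-\mathbb E[\vartheta(\operatorname{Tr}P)P]\big).
$$
The first factor has operator norm at most $K$. By (17) and (29),
$$
\|I-\mathbb EJ\|\le\frac K{\sigma^4}\Big(\|C\|\operatorname{Tr}C+\kappa(\mathbb E\|\hat g\|^6)^{1/2}\Big)\le\frac{K\kappa\sqrt p}n.
$$
It follows that
$$
n^2\eta^2\,\mathbb E\|\mathbb E_k(I-J)L\|^2=\tau^2\sigma^2n\|I-\mathbb EJ\|^2\le K\kappa^2p\sqrt\varepsilon.
$$
The default choice therefore satisfies $\mathbb E\chi_k^2\le K\kappa^2p\sqrt\varepsilon$.

Each $\|H_k\|^2$ has mean $np$ and variance $2np$. So
$$
\mathbb E\max_{k\le nT}\|\eta\sigma H_k\|^2\le\eta^2\sigma^2\Big(np+\sqrt{2np(nT+1)}\Big)\le Kp\sqrt\varepsilon.
$$
Lemma B.3 and (34) now yield
$$
\mathbb E\max_k\|\hat W_k-\bar W_{k/n}\|^2\le e^{K\kappa}p\sqrt\varepsilon. \tag{35}
$$

**Step 3: empirical second moments.** Let $\bar\mu_k^n$ and $\hat\mu_k^n$ be the empirical measures of the columns of $\sqrt n(\bar W_{k/n},\bar V)$ and $\sqrt n(\hat W_k,\bar V)$. Independence and (30) give
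$$
\mathbb E\|\Gamma(\bar\mu_k^n)-\Gamma(\mu_{k/n})\|^2\le e^{K\kappa}\nu p^2/n.
$$
Using both bounds in (26), together with (35), we obtain
$$
\mathbb E\,\mathsf d(\hat\mu_k^n,\mu_{k/n})^2\le e^{K\kappa}p\sqrt{\nu\varepsilon}. \tag{36}
$$

**Step 4: $\hat W$ and the algorithm.** Take $\Xi_k=W_k-\hat W_k$ and $\Xi_k^\sharp=\mathcal P_k(W_k)-\mathcal P_k(\hat W_k)$. Then
$$
\ell_k=W_{k+1}-\mathcal P_k(W_k)-\eta\hat g_k\xi_k^\top.
$$
Set $\chi_k=\sqrt{p\varepsilon}+\|V-\bar V\|+\mathsf d(\hat\mu_k^n,\mu_{k/n})$, which is known at step $k$. By (26),
$$
\mathsf d(\mu_k^n,\mu_{k/n})\le K(\|\Xi_k\|+\chi_k). \tag{37}
$$

Apply Lemma B.1 to $\mu=\mu_k^n$ and $\mu'=\mu_{k/n}$. Together with Lemma A.2, it gives
$$
n\|\mathbb E_k\ell_k\|\le K\kappa\sqrt{p\varepsilon}+\|\omega-\omega'\|_{L^2(\mu)}+K\kappa\|V-\bar V\|\le K\kappa(\|\Xi_k\|+\chi_k).
$$

For the variance, let $g_k=f(W_ky_k)$ and write
$$
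g_ky_k^\top-\hat g_k\xi_k^\top=g_k(y_k-\xi_k)^\top+(g_k-\hat g_k)\xi_k^\top.
$$
Both $g_k$ and $y_k-\xi_k=\Pi_k(y_k-\xi_k')$ have conditional $L^4$ norm at most $K\sqrt p$. By (28), the displayed matrix has conditional second moment at most $K(p^2+n\varrho^2)$. Combining this with (21), (27) and (37),
$$
n\,\mathbb E_k\|\ell_k-\mathbb E_k\ell_k\|^2\le K(p\varepsilon+\varrho^2)\le K(\|\Xi_k\|^2+\chi_k^2).
$$

Since $\mathbb E\|\Xi_0\|^2+\mathbb E\|V-\bar V\|^2=p\delta_0$, Lemma B.3 and (36) give
$$
\mathbb E\max_k\|W_k-\hat W_k\|^2\le e^{K\kappa}p\big(\delta_0+\sqrt{\nu\varepsilon}\big).
$$
Adding (35) proves (8). Estimate (9) follows from (27) and (37).

For (10), disjointness of the index sets gives
$$
\sum_j\langle\varphi_j,\mu_k^n-\bar\mu_k^n\rangle^2\le\|W_k-\bar W_{k/n}\|^2+\|V-\bar V\|^2.
$$
Hoeffding's inequality and a union bound over $k$ give, for each $j$,
$$
\mathbb E\max_k\langle\varphi_j,\bar\mu_k^n-\mu_{k/n}\rangle^2\le K\log n/n\le K\sqrt\varepsilon.
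$$
There are at most $p$ nonempty index sets, so (10) follows. ∎

### B.6 Derivation of Corollary 4.3

The first statements follow by inserting Proposition 4.2 into (8).

For fixed $p$, condition on the initial data and apply (10) with a single index set and initial law $\mu_0^n$. Weak convergence and the fourth-moment bound imply that $\mathcal W_2(\mu_0^n,\mu_0)\to0$ in probability. In particular, $\mu_0$ is normalized. Lemma B.2 lets us replace the solution started at $\mu_0^n$ by the one started at $\mu_0$. A countable convergence-determining family of bounded Lipschitz functions, and continuity of $t\mapsto\mu_t$, complete the proof. ∎

### B.7 Proof of Theorem 4.4

The squared error is at most $4p$, so we may again assume $\kappa\varepsilon\le1$. Take $\mu_0=\mu_0^n$, so that $\bar V=V$. Equation (11) follows from (5), and it gives
$$
\frac d{dt}S_t^2=A_tS_t^2+S_t^2A_t^\top+\tau^2C_t.
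$$
Since $C_t\succeq0$ and $A_t+A_t^\top\succeq-K\kappa^2I$, variation of constants yields $S_t^2\succeq(1-q^2)e^{-K\kappa^2}I$.

Put $\Xi_k=Q_k^n-Q_{k/n}$. By (20), the quantity $\varrho$ for the pair $(\mu_k^n,\mu_{k/n})$ is at most $K'\|\Xi_k\|$. Multiply the update in Lemma A.2 by $V^\top$, and use $Vy=c$ and (28). This gives
$$
\big\|n\,\mathbb E_k(Q_{k+1}^n-Q_k^n)-A_{k/n}Q_k^n-\tau\Psi_{k/n}^\top\big\|\le K'\big(\|\Xi_k\|+\sqrt{p\varepsilon}\big), \tag{38}
$$
$$
n\,\mathbb E_k\|Q_{k+1}^n-Q_k^n\|^2\le Kp\varepsilon.
$$

Since $\dot Q_t=\mathbb E\,\omega_t(x_t,u)u^\top$, estimates (17) and (31) give $\|\dot Q_t-\dot Q_{k/n}\|\le K'\sqrt{p\varepsilon}$ for $|t-k/n|\le1/n$. Lemma B.3 now applies with $\Xi_k^\sharp=(I+A_{k/n}/n)\Xi_k$ and $\chi_k=\sqrt{p\varepsilon}$, and with $K'$ in place of $K$. As $\Xi_0=0$, the theorem follows. ∎

## C Coherence bounds and sampled data

**Proof of Proposition 4.2.** Both matrices in (7) have trace at most $Kp$. This proves part 1.

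For part 2, write $\upsilon=O\zeta$, where $O=[Q,S]$ has orthonormal rows and $\zeta=(c,e)$ has independent coordinates. Fix a unit vector $a$, and set
$$
F(\zeta)=\sum_ia_if(\upsilon_i),\qquad\lambda_l=\sum_i|a_i|O_{il}^2.
$$
Centering gives $a^\top Ca=\operatorname{Var}F$. The columns of $O$ have norm at most one, so Cauchy–Schwarz gives
$$
\sum_l\lambda_l^2\le\sum_{i,l}a_i^2O_{il}^2=1.
$$

Let $\zeta^{(l)}$ be $\zeta$ with coordinate $l$ set to zero. By the polynomial growth of $f''$, the supremum of $|\partial_l^2F|$ on the segment from $\zeta^{(l)}$ to $\zeta$ has $L^m$ norm at most $K\lambda_l$. Taylor's formula, and independence of $\zeta_l$ from $\zeta^{(l)}$, give
$$
\|F(\zeta)-F(\zeta^{(l)})\|_{L^2}\le\|\partial_lF(\zeta^{(l)})\|_{L^2}+K\lambda_l\le\|\partial_lF(\zeta)\|_{L^2}+K\lambda_l.
$$
The Efron–Stein inequality and $OO^\top=I$ now yield
$$
\operatorname{Var}F\le2\,\mathbb E\|\nabla F\|^2+K=2\sum_ia_i^2\,\mathbb Ef'(\upsilon_i)^2+K\le K.
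$$
This proves the first bound in (7) for every centered $f$. The second is trivial when $\phi=0$.

For part 3, solve (5) separately and independently for each group, with the inherited ordering. Since $\phi$ is odd, each group's law remains symmetric about zero. Hence $x$, $u$ and $\phi(x)$ have mean zero.

For the product of these laws, $Q$, $R$ and $S$ are block diagonal. The corresponding blocks of $(\upsilon,c)$ are independent, and $\mathbb Ef(\upsilon)=0$. Thus $C$, $\Psi$ and $A$ are block diagonal too. The product therefore solves the full equation, and it equals $\mu_t$ by uniqueness. Finally, $\langle\phi\phi^\top,\mu_t\rangle$ is block diagonal, and each block has trace at most $Kb$. ∎

**Sampled data.** Let $W_0$ and $V$ be polar factors of $\bar W_0$ and $\bar V$ with orthonormal rows. Applying $(s-1)^2\le(s^2-1)^2$ to the singular values gives
$$
p\delta_0\le\mathbb E\|\bar W_0\bar W_0^\top-I\|^2+\mathbb E\|\bar V\bar V^\top-I\|^2\le\frac1n\langle\|x\|^4+\|u\|^4,\mu_0\rangle\le\frac{\nu p^2}n.
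$$

## D Sharpness analysis

Take $T=1$. By Proposition 4.2, we may take $\kappa=K$. The vector field in (11) preserves scalar matrices. By (20) and (28), it is locally Lipschitz on $\{\|Q\|_{\rm op}<1\}$. Hence $Q_t=q_tI$, and $A_t,\Psi_t,C_t$ are bounded multiples of $I$.

At time zero, Gaussian integration by parts gives $\mathsf m=q\mathsf b+(1-q^2)\mathbb Ef'(\upsilon)$. Substituting this into (11) gives
$$
\dot q_0=\tau(\mathsf b-q\mathsf m)-\tfrac{\tau^2}2q\mathsf C=\mathsf v(0).
$$

### D.1 Proof of Theorem 5.1

Condition on $W=W_k$, write $Q=Q_k^n$, and put
$$
d_i=\|w_i-w_{0,i}\|,\qquad d^2=\frac1p\sum_id_i^2,\qquad d_i'=\Big(\sum_{j<i}Q_{ji}^2\Big)^{1/2}.
$$
Since $Q_0^n$ is diagonal, $\sum_i(d_i')^2\le pd^2$.

Let $z_j^0=w_{0,j}\cdot y$ and $g_j^0=f(z_j^0)$. The pairs $(c_j,z_j^0)$ are i.i.d. copies of $(c,\upsilon)$. Set $s=i/n$. By (15) and Rosenthal's inequality, the quantities in Lemma A.1 satisfy
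$$
\big\|\big(\theta_i,\ \eta\|b_i\|^2,\ \eta\|r_i\|^2\big)-\big(\theta,\ \tau s\mathsf C,\ \tau(1-s)\big)\big\|_{L^m}\le K(d+n^{-1/2}),\qquad\theta=1+\tau s\mathsf m.
$$

Let $\Delta$ be the denominator of (12). Since $1\le|\theta|+\tau s\sqrt{\mathsf C}$, Cauchy–Schwarz gives $\Delta\ge1-s$. Using also the moments of $1/\Delta_i$, we find that $\gamma_i,\beta_i$ lie within $K(d+d_i+n^{-1/2})$, in $L^4$, of
$$
\gamma=\frac{\theta g_i^0-\tau s\mathsf Cz_i^0}\Delta,\qquad\beta=\frac{\theta z_i^0+\tau(1-s)g_i^0}\Delta.
$$

Take the scalar product of (23) with $v_i$. The variables
$$
r_i\cdot v_i-c_i=-\sum_{j<i}z_jQ_{ji},\qquad b_i\cdot v_i=\sum_{j<i}g_jQ_{ji}
$$
have $L^2$ norm at most $Kd_i'$, and $|Q_{ii}-q|\le d_i$. Up to an error $K(d+d_i+d_i'+n^{-1/2})$, the drift $n\,\mathbb E_k(Q_{k+1}^n-Q_k^n)_{ii}$ therefore equals
$$
\tau\,\mathbb E\Big[\gamma c_i-\frac q2(\gamma z_i^0+\beta g_i^0)\Big]=\frac\tau\Delta\Big[\theta\mathsf b-\tau s\mathsf Cq-q\theta\mathsf m-\frac{q\tau\mathsf C}2(1-2s)\Big]=\mathsf v(s).
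$$
The average of the errors over $i$ is at most $K(d+n^{-1/2})$.

By Lemma A.2, each increment of $W_k$ has conditional mean of norm at most $K\sqrt p/n$, and conditional second moment at most $Kp/n$. Hence $\mathbb Ed^2\le Kk/n$. Summing over $k<\lfloor nt\rfloor$ proves (13).

The scalar $\upsilon$ has full support and $f$ is not linear, so $\mathsf m^2<\mathsf C$. The denominator of (12) therefore has degree exactly two in $s$, while the numerator has degree at most one. If $\mathsf v(0)\ne0$, it follows that $\mathsf v$ is not constant on $[0,\varepsilon_*]$. Since $q_t=q+t\mathsf v(0)+o(t)$, estimate (13) bounds the left side of (14) from below by
$$
\frac t{\varepsilon_*}\int_0^{\varepsilon_*}|\mathsf v(s)-\mathsf v(0)|\,ds-o(t).
$$
This is positive for all sufficiently small $t>0$. ∎

### D.2 Proof of Theorem 5.2

Let $\operatorname{up}$ retain the strictly upper triangular entries, and let $\Xi_k=Q_k^n-Q_{k/n}$. Theorem 4.4 gives $\mathbb E\|\Xi_k\|^2\le Kp\varepsilon=o(p)$. All estimates below are uniform in $k\le n$.

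By (23), for $l>i$, the $(i,l)$ entry of $(Q_{k+1}^n-Q_k^n)/\eta$ is
$$
\gamma_ic_l-\gamma_i\sum_{j<i}z_j\Xi_{k,jl}-\beta_i\sum_{j<i}g_j\Xi_{k,jl}-\tfrac12(\gamma_iz_i+\beta_ig_i)\Xi_{k,il},
$$
up to a remainder of $L^2$ norm $O(n^{-1/2})$ in each row.

Fix $i$ and regard each of the two sums as a vector indexed by $l>i$. Its $L^2$ norm is at most $K(\mathbb E\|\Xi_k\|^2)^{1/2}=o(\sqrt p)$. Its $L^8$ norm is at most $K\sqrt p$, because $\|\Xi_k\|_{\rm op}\le2$. By interpolation, its $L^4$ norm is $o(\sqrt p)$. The last three terms thus form a matrix of $L^2$ norm $o(p)$.

With $\hat g_k$ from Appendix B.4, estimates (15) and (22) and the bound $\varrho\le K\|\Xi_k\|$ give
$$
\sum_i\mathbb E\big[(\gamma_i-\hat g_{k,i})^2\|c_k\|^2\big]\le Kp\big(p\varepsilon+\mathbb E\|\Xi_k\|^2\big)=o(p^2).
$$
Consequently,
$$
\operatorname{up}(Q_{k+1}^n-Q_k^n)=\eta\operatorname{up}(\hat g_kc_k^\top)+o_{L^2}(\eta p).
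$$

Since $Q_{k/n}$ and $S_{k/n}$ are diagonal, $\hat g_{k,i}$ is independent of $c_{k,l}$ for $l\ne i$. Moreover, $\mathbb E\hat g_{k,i}^2\ge1/K$, because $f\not\equiv0$ and $\sup_{t\le1}|q_t|<1$. The main term therefore has conditional mean zero and second moment at least $\eta^2p^2/K$.

For large $n$, the martingale part of $\operatorname{up}Q^n_{\lfloor nt\rfloor}$ thus has $L^2$ norm at least $\sqrt{tp\varepsilon}/K$. By (38), and because $A_t,\Psi_t$ are bounded scalar matrices, its predictable part has $L^2$ norm at most $Kt\sqrt{p\varepsilon}$. Hence
$$
\|Q^n_{\lfloor nt\rfloor}-Q_t\|_{L^2}\ge\|\operatorname{up}Q^n_{\lfloor nt\rfloor}\|_{L^2}\ge\Big(\frac{\sqrt t}K-Kt\Big)\frac p{\sqrt n}.
$$
The coefficient is positive for all sufficiently small $t>0$. ∎
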